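# Approximation of Functions near Manifolds: The Limits of the Moving Least-Squares Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far from a sampled manifold the moving least-squares approximant of Sober, Aizenbud and Levin stays smooth, and how accurate it is there. Its smoothness has so far rested on the assumption that a non-convex minimization problem has a unique solution. Let $h$ be the fill distance, $\tau$ the reach, and $\sigma\ll h$ the noise in the sample locations. We prove that the global minimizer is unique and smooth up to a distance of order $\min\{\tau,h^2/\sigma\}$, and that this order is sharp. On every closed manifold, displacing a single sample by $\sigma\gg h^2$ makes the approximant jump at a distance of order $h^2/\sigma$. Adding clean samples produces jumps within any prescribed fraction of the reach. At distance $t$ from a cleanly sampled manifold, the worst-case error contains a term of order $th$, whatever the polynomial degree $m$. The best error attainable by any method is of order $h^{m+1}+th^m$. For $m\ge2$ we construct a smooth approximant that attains it up to any fixed fraction of the reach, and that is also optimal under bounded noise.

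**keywords:** Moving Least-Squares, Manifold learning, Uniqueness domain, Out-of-sample extension, Optimal recovery

## 1 Introduction

When a function $\psi$ is learned from samples of a $d$-dimensional manifold $\mathcal M\subset\mathbb R^n$, the points at which it is later evaluated seldom lie on $\mathcal M$. For such a point $r$, the natural target is $\psi(P(r))$, where $P(r)$ is the nearest point of $\mathcal M$. An approximant should therefore be smooth and accurate on a neighborhood of the manifold, and this neighborhood should not collapse as the sampling is refined.

The Moving Least-Squares (MLS) method [13] was adapted to surfaces by Levin [14] (see also [2]) and to arbitrary codimension by Sober and Levin [17]. Its first step fits a plane to the samples, with weights centered at the projection of $r$ onto the plane being sought. Its second step fits a polynomial of degree $m$ over that plane. Sober, Aizenbud and Levin [16] used these steps to approximate functions. They proved the order $h^{m+1}$ for clean samples and $r\in\mathcal M$. They obtained smoothness near $\mathcal M$ by assuming that the first step has a unique, non-degenerate local minimum there [16, Assumption 2.9 and Theorem 3.1]. They also suggested that their conclusions persist for noisy queries, and for sample noise that tends to zero.

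The support offered for the uniqueness assumption is the convergence of the minimizers to the tangent plane as $h\to0$ [17, Lemma 4.4]. We know of no proof of uniqueness for positive $h$, although later work such as [18] builds on the resulting smoothness. For surfaces, Amenta and Kil [3, 4] observed that the useful domain of the projection is narrow, and that a joint minimization of this kind need not be idempotent. The guarantees in [6, 7, 8, 10, 12] concern other constructions, in which an explicit formula or an eigenvector problem replaces the minimization. MLS with random sample locations is studied in [19], and optimal rates for estimating tangent spaces are given in [1].

The main contribution of this paper is a sharp description of the approximant of [16] away from the manifold. Let $K$ bound the number of samples in one window of the weight, and put
$$\eta=\frac h\tau+\frac\sigma h,\qquad \alpha=\sqrt K\,\eta. \tag{1}$$
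In Theorem 3.4 we prove that, for small $\eta$, the global minimizer is unique and the approximant is smooth up to distance $c_\varepsilon K^{-\varepsilon}h/\alpha$, for every $\varepsilon>0$. The constant is independent of $d$, $n$ and $\mathcal M$. In Theorem 4.1 we construct jumps at a distance of order $h/\alpha$. Thus the dependence on $h$, $\sigma$ and $\tau$ is exact, and so is the exponent of $K$. In particular, for fixed $K$, a neighborhood of fixed width is guaranteed if and only if $\sigma=O(h^2)$. Independent random noise is as harmful as adversarial noise (Corollary 4.2).

We then show that the error at distance $t$ contains a term of exact order $\eta t$ (Theorems 3.5 and 3.6). At a fixed distance the method is therefore only of first order, even for clean samples. Theorems 3.7 and 3.9 give the optimal error among all methods and a smooth scheme that attains it. Finally, two statements of [16] cannot be made unconditional: constancy of the approximant along normal fibers, and uniqueness of *local* minima (Propositions 4.3 and 4.4).

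Our results concern the approximant defined by the minimization problem, which is the subject of the theorems in [16]. We do not analyze the iteration used there in practice.

The paper is organized as follows. Section 2 describes the method, Section 3 treats smoothness and accuracy, and Section 4 contains the examples in which uniqueness and smoothness break down.

## 2 Preliminaries – the Manifold-MLS approximation

### 2.1 The Two Steps

We write $\Pi_p$ for the orthogonal projection onto the tangent space $T_p$. For an affine space $H$, we write $\Pi_H$ for the orthogonal projection onto its direction space, and $\Pi^\perp=I-\Pi$. Linear and multilinear maps carry the operator norm.

**Sampling Assumptions**

1. $\mathcal M\subset\mathbb R^n$ is a closed $C^2$ manifold of dimension $1\le d<n$ and reach at least $\tau$.
2. The finite set $\{\tilde r_i\}\subset\mathcal M$ has fill distance at most $h$.
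3. The data are $r_i=\tilde r_i+n_i$ and $\psi_i$, where $\|n_i\|\le\sigma$ and $|\psi_i-\psi(\tilde r_i)|\le\sigma_\psi$.
4. The weight profiles $\theta_1,\theta_2$ are even, $C^\infty$, non-increasing on $[0,\infty)$ and zero on $[k,\infty)$. They satisfy $\theta_1(3)>0$ and $\theta_2(7m^2)>0$, where $m\ge1$. They may coincide.
5. Every closed ball of radius $(k+2)h$ contains at most $K$ of the points $\tilde r_i$.

For the $h$-$\rho$-$\delta$ sets of [16], one can take $K=\rho(k+2)^d$. Throughout, $r$ is a query and, unless stated otherwise, $t=\operatorname{dist}(r,\mathcal M)$.

**Step 1 – The local coordinates.** Among $d$-dimensional affine spaces $H$ and points $q\in H$, minimize
$$J(q,H)=\sum_i\operatorname{dist}(r_i,H)^2\,\theta_1(\|r_i-q\|/h)$$
under the constraints
$$r-q\perp H,\qquad \|r-q\|\le\tau/2,\qquad \min_i\|r_i-q\|\le\tfrac54h. \tag{2}$$
A *minimizer* always means a global minimizer.

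**Step 2 – The local polynomial.** Put $u_i=\Pi_H(r_i-q)$. Let $\pi$ minimize
$$\sum_i(\pi(u_i)-\psi_i)^2\,\theta_2(\|r_i-q\|/h)$$
over polynomials of degree at most $m$, and set $\widetilde\psi(r)=\pi(0)$.

When Step 2 is well posed, $\widetilde\psi(r)=\sum a_i\psi_i$, where the coefficients satisfy $\sum a_i\pi(u_i)=\pi(0)$ for every polynomial of degree at most $m$. The Manifold-MLS projection is $\mathcal P(r)=\sum a_ir_i$. Since affine functions are reproduced,
$$\mathcal P(r)-r\perp H. \tag{3}$$

*Remark 2.1.* In [16] the last radius in (2) is $h+\sigma$. We enlarge it slightly so that the constraint does not cut off the minimizer near the largest hole of the sample. By Lemma 3.2, the two problems have the same minimizers wherever the samples are $0.9h$-dense. All our examples can be chosen with this property.

### 2.2 Quoted Results

We use the following standard properties of the reach [9, Theorems 4.8 and 4.18], [5], [15]. Here $p,p'\in\mathcal M$.

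- **(G1)** $\|\Pi_p^\perp(p'-p)\|\le\|p'-p\|^2/(2\tau)$ and $\|\Pi_p-\Pi_{p'}\|\le\|p-p'\|/\tau$.
- **(G2)** Within distance $\tau/8$ of $p$, the manifold is the graph of a map $f_p$ from $T_p$ to $T_p^\perp$, with $f_p(0)=0$, $Df_p(0)=0$ and $\|D^2f_p\|\le C/\tau$. The second fundamental form $\mathrm{II}_p=D^2f_p(0)$ has norm at most $1/\tau$.
- **(G3)** $P(p+\nu)=p$ if $\nu\perp T_p$ and $\|\nu\|<\tau$. On the points within distance $s<\tau$ of $\mathcal M$, the map $P$ is $\tau/(\tau-s)$-Lipschitz.

Applying (G3) to $r$ and $r-\Pi_p(r-p)$ gives
$$\|P(r)-p\|\le3\|\Pi_p(r-p)\|\qquad\text{if }\|r-p\|\le2\tau/3. \tag{4}$$
We also use Kellogg's inequality [11]: on a ball of radius $s$, a polynomial of degree $m$ satisfies $\max\|\nabla\pi\|\le m^2s^{-1}\max|\pi|$.

The constants $c,C>0$ depend only on the weights and on $m$. The constants $c_*,C_*$, and those in $O(\cdot)$, may also depend on $d$, $K$, $\tau$ and bounds for the derivatives of $f_p$ and $\psi$. A hypothesis such as $\alpha\le c$ means that the statement holds for a sufficiently small constant.

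## 3 The Approximation Away From the Manifold

### 3.1 Locating the Minimizers

We first show that the samples in a small annulus control every affine map.

**Lemma 3.1.** *Let $\eta\le c$ and $p\in\mathcal M$. Put $I_p=\{i: h/5\le\|\tilde r_i-p\|\le2.3h\}$ and $x_i=\Pi_p(r_i-p)$. Every affine map $x\mapsto b+Ax$ from $T_p$ to a Euclidean space satisfies*
$$\|b\|+h\|A\|\le18\max_{i\in I_p}\|b+Ax_i\|.$$

*Proof.* Denote the maximum by $s$, and let $v\in T_p$ be a unit vector. Some $\tilde r_i$ lies within $h$ of the point of $\mathcal M$ above $1.25hv$. Then $i\in I_p$ and $\|x_i-1.25hv\|\le1.05h$. Doing the same for $-v$ and subtracting gives
$$2.5h\|Av\|\le2s+2.1h\|A\|.$$
Hence $h\|A\|\le5s$, and $\|b\|\le s+2.3h\|A\|\le12.5s$. ∎

**Lemma 3.2** (Location)**.** *Let $\alpha\le c$ and $t\le\tau/4$. Step 1 has a minimizer. Every minimizer satisfies $J(q,H)\le C\alpha^2h^2$ and*
$$\|q-P(q)\|\le C\alpha h,\qquad\|\Pi_H-\Pi_{P(q)}\|\le C\alpha,\qquad\|q-P(r)\|\le C\alpha(h+t). \tag{5}$$
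*The inequalities in (2) are strict at a minimizer. On any set of such queries where the minimizer is unique, it depends continuously on $r$.*

*Proof.* The admissible set is compact and contains $P(r)$ with its tangent plane. By (G1), this pair costs at most $CK\eta^2h^2=C\alpha^2h^2$.

Let $(q,H)$ be a minimizer and $p'=P(q)$. The vector $q-p'$ is normal to $T_{p'}$ and has length at most $1.25h+\sigma$. Since $2.3^2+1.25^2<9$, the samples indexed by $I_{p'}$ lie within $3h$ of $q$. They therefore lie within $C\alpha h$ of $H$. They also lie within $C\eta h$ of $p'+T_{p'}$. Lemma 3.1, applied to $x\mapsto\Pi_H^\perp(p'+x-q)$, gives
$$\|\Pi_H^\perp(p'-q)\|\le C\alpha h,\qquad\|\Pi_H-\Pi_{p'}\|=\|\Pi_H^\perp\Pi_{p'}\|\le C\alpha .$$
As $\Pi_{p'}(p'-q)=0$, we also have $\|\Pi_H(p'-q)\|\le C\alpha h$. This proves the first two bounds in (5).

Since $r-q\perp H$, inequality (4) gives
$$\|P(r)-p'\|\le3\|\Pi_{p'}(r-q)\|\le C\alpha\big(t+\|P(r)-q\|\big).$$
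The third bound follows by absorbing the last term. Strictness in (2) follows from (5).

Finally, let $r^{(j)}\to r$. By strictness, the minimizing plane of $r$, with the projection of $r^{(j)}$ as origin, is admissible for $r^{(j)}$ when $j$ is large. Hence every limit of minimizers for $r^{(j)}$ is a minimizer for $r$. This gives the continuity. ∎

**Lemma 3.3** (Stability of Step 2)**.** *For every minimizer in Lemma 3.2, Step 2 is well posed and $\sum|a_i|\le C\sqrt K$. The samples that it uses lie within $C\alpha h$ of $H$.*

*Proof.* By (5) and (G2), the manifold has a parametrization $\varphi$ near $q$, over the direction space of $H$, such that
$$\Pi_H(\varphi(u)-q)=u,\qquad\|\varphi(u)-q-u\|\le C\alpha h\quad\text{for }\|u\|\le(k+2)h. \tag{6}$$
This proves the last assertion.

Consider the samples of this patch with $\|u_i\|\le6m^2h$. Their weights are at least $\theta_2(7m^2)$, and the $u_i$ have fill distance at most $3h$ in the ball of radius $6m^2h$. As in the usual norming-set argument [20], Kellogg's inequality gives
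$$\max_{\|u\|\le6m^2h}|\pi(u)|\le2\max_{\|u_i\|\le 6m^2h}|\pi(u_i)|\le C\Big(\sum_i\pi(u_i)^2\theta_2(\|r_i-q\|/h)\Big)^{1/2}. \tag{7}$$
So the least-squares problem is well posed. Its solution is an orthogonal projection in the weighted norm. Hence $|\sum a_i\psi_i|\le C\sqrt K\max|\psi_i|$ for all data. ∎

### 3.2 Uniqueness and Smoothness

Let $W(x)=\theta_1(\|x\|)$ and
$$L=1+\sup_x\frac{\|DW(x)\|+\|D^2W(x)\|}{W(x)+1/K}.$$
Then $L\le C_\varepsilon K^\varepsilon$ for every $\varepsilon\in(0,1)$. Indeed, $\theta_1(s)$ is the maximum of $\theta_1$ on $[s,\infty)$. The Landau–Kolmogorov inequality on this half-line therefore gives
$$|\theta_1'(s)|+|\theta_1''(s)|\le C_\varepsilon\theta_1(s)^{1-\varepsilon}\le C_\varepsilon K^\varepsilon(\theta_1(s)+1/K).$$
This bounds the quotient for $\|x\|\ge3$. For $\|x\|\le3$ it is bounded by a constant.

**Theorem 3.4** (Uniqueness domain)**.** *There is $c>0$ with the following property. On the set*
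$$U=\{r:\ L\alpha\,(h+\operatorname{dist}(r,\mathcal M))<ch\},$$
*Step 1 has exactly one minimizer. It is non-degenerate, and $q$, $H$, $\mathcal P$ and $\widetilde\psi$ are $C^\infty$ functions of $r$.*

*Proof.* The proof has three parts:

1. We write Step 1 as an unconstrained problem in the plane alone.
2. We find a convex set that contains all minimizers.
3. We show that the cost is uniformly convex on this set.

Rescale so that $h=1$, and put $\Lambda=L(1+t)$, so that $\Lambda\alpha<c$. In particular $t\le\tau/4$. Place the origin at $p=P(r)$ and split $\mathbb R^n=T_p\oplus T_p^\perp$. Write $r=(0,\nu)$ and $r_i=(x_i,y_i)$. All sums below run over the at most $K$ indices with $\|\tilde r_i\|\le k+2$. For these indices, $\|y_i\|\le C\eta$.

*Part 1.* By (5) and (G1), every minimizing plane is the graph of a map $x\mapsto b+Ax$, where $z=(A,b)$ satisfies
$$\|z\|:=\|A\|+\|b\|\le C_1\alpha .$$
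The first constraint in (2) determines the origin:
$$q(z)=(u,b+Au),\qquad u=(I+A^TA)^{-1}A^T(\nu-b).$$
For $\|z\|\le C_1\alpha$ we have $\|q(z)\|\le C\alpha(1+t)\le1/(2L)$. Thus no other samples have positive weight, and the cost is
$$\mathcal J(z)=\sum_iw_iD_i,\qquad w_i=W(r_i-q(z)),\qquad D_i=\langle(I+AA^T)^{-1}e_i,e_i\rangle, \tag{8}$$
where $e_i=y_i-b-Ax_i$. By Lemma 3.2, minimizers are critical points of $\mathcal J$.

*Part 2.* Put $\omega_i=W(r_i)+1/K$. The function $\log(W+1/K)$ is $L$-Lipschitz. Hence, for $\|z\|\le C_1\alpha$,
$$\omega_i/2\le w_i+1/K\le2\omega_i. \tag{9}$$
The function $Q(z)=\sum\omega_i\|e_i\|^2$ is convex. At a minimizer, (9) gives
$$Q\le C\mathcal J+2\max_i\|e_i\|^2\le C_2\alpha^2 .$$
So all minimizers belong to the convex set
$$Z=\{z:\ \|z\|\le C_1\alpha,\ Q(z)\le C_2\alpha^2\}.$$

*Part 3.* Fix $z\in Z$, and let primes denote derivatives in a direction of norm one. The formula for $q(z)$ gives $\|q'\|+\|q''\|\le C(1+t)$. By (9) and the definition of $L$,
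$$|w_i'|\le C\Lambda\omega_i,\qquad|w_i''|\le C\Lambda^2\omega_i .$$
Since $e_i$ is affine in $z$ and $\|A\|\le1$,
$$|D_i'|\le C\big(\|e_i\|\|e_i'\|+\|e_i\|^2\big),\qquad D_i''\ge\|e_i'\|^2-C\big(\|e_i\|\|e_i'\|+\|e_i\|^2\big).$$
Put $S=\sum w_i\|e_i'\|^2$. For $i\in I_p$ we have $w_i\ge\theta_1(3)$, so Lemma 3.1 bounds $S$ below by a positive constant. As $\|e_i'\|\le C$, inequality (9) gives $\sum\omega_i\|e_i'\|^2\le2S+C\le CS$. By the Cauchy–Schwarz inequality,
$$\mathcal J''\ge S-C\sum_i\omega_i\big(\Lambda\|e_i\|\|e_i'\|+\Lambda^2\|e_i\|^2\big)\ge S-C\Lambda\alpha\sqrt S-C\Lambda^2\alpha^2\ge S/2, \tag{10}$$
provided $\Lambda\alpha$ is small enough.

Thus $\mathcal J$ has at most one critical point in $Z$, and its Hessian there is positive definite. The minimizer is continuous in $r$ by Lemma 3.2, and hence smooth by the implicit function theorem. The normal equations of Step 2 are invertible by (7), so the $a_i$ are smooth as well. ∎

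For fixed $K$, the theorem gives a width of order $h/\eta$, which is comparable to $\min\{\tau,h^2/\sigma\}$.

### 3.3 Approximation Order

**Theorem 3.5** (Upper bound)**.** *Let $\mathcal M$ and $\psi$ be of class $C^{m+1}$, let $\alpha\le c$, and let $t\le\tau/4$. For every minimizer in Step 1,*
$$|\widetilde\psi(r)-\psi(P(r))|\le C_*\big(h^{m+1}+\sigma+\sigma_\psi+\eta t\big).$$

*Proof.* Let $\varphi$ be as in (6), and put $\hat q=\varphi(0)$. By the inverse function theorem, $\psi\circ\varphi$ is bounded in $C^{m+1}$. Its Taylor polynomial of degree $m$, evaluated at $u_i$, differs from $\psi_i$ by $O(h^{m+1}+\sigma+\sigma_\psi)$. By Lemma 3.3, the same bound holds for $\widetilde\psi(r)-\psi(\hat q)$.

Moreover, $r-\hat q\perp H$ and $\|\Pi_H-\Pi_{\hat q}\|\le C\alpha$. So (4) gives
$$\|\hat q-P(r)\|\le C\alpha\|r-\hat q\|\le C\alpha\big(t+\|\hat q-P(r)\|\big).$$
Hence $\|\hat q-P(r)\|\le C\alpha t$. ∎

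The term $\eta t$ does not improve with $m$. It is attained on every manifold, inside the domain where the approximant is smooth.

**Theorem 3.6** (First-order barrier)**.** *For every closed $C^2$ manifold $\mathcal M$ there are a point $p_0$, a unit normal $e$ at $p_0$, an affine function $\psi$ and constants $K,c_*$ with the following property. Whenever $h>0$ and $\sigma\ge0$ satisfy $\eta\le c_*$, there are samples obeying the Sampling Assumptions with $\sigma_\psi=0$ for which*
$$|\widetilde\psi(p_0+te)-\psi(p_0)|\ge c_*\eta t\qquad\text{for all }h\le t\le c_*h/\eta .$$

*Proof.* Constants in this proof may depend on $\mathcal M$. Since $\mathcal M$ is closed, we can choose $p_0$, $e$ and a unit tangent vector $v$ such that $\phi(x)=\frac12\langle\mathrm{II}_{p_0}(x,x),e\rangle$ satisfies $\phi(v)\ne0$. Place the origin at $p_0$.

Let $X_0$ consist of the points of the lattice $d^{-1/2}\mathbb Z^d\subset T_{p_0}$ of norm at most $k+3$. Let $\bar\phi$ be the $W$-weighted mean of $\phi$ on $X_0$. Choose $x^\circ=sv\notin X_0$ with $1\le s\le2$ and $\phi(x^\circ)\ne\bar\phi$, and put $X=X_0\cup\{x^\circ\}$.

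The $W$-weighted least-squares fit $\beta+\langle a,x\rangle$ to $\phi$ on $X$ has $a\neq0$. Indeed, suppose $a=0$. Since $X_0$ is symmetric, the normal equation for the slope gives $\beta=\phi(x^\circ)$. The equation for the intercept then gives $\beta=\bar\phi$, a contradiction.

Sample $\mathcal M$ above the points $hx$, $x\in X$, with noise $\sigma\langle x,a\rangle e/((k+3)\|a\|)$. Then add clean samples one at a time, each farther than $h$ from all previous ones, until the fill distance is at most $h$. The added samples lie outside the ball of radius $(k+2)h$. The whole set is separated by a fixed multiple of $h$, so $K$ is bounded. Take $\psi(p)=\langle p,a\rangle$.

Rescale as in the proof of Theorem 3.4, and put $T=t/h\ge1$. The rescaled sites are $x_i\in X$, and
$$\langle y_i,e\rangle=h\phi(x_i)+\frac{\sigma\langle x_i,a\rangle}{h(k+3)\|a\|}+o(h).$$
Let $z^\circ=(A^\circ,b^\circ)$ minimize $Q_0(z)=\sum W(x_i)\|e_i\|^2$. By the choice of $a$, we have $\langle A^\circ a,e\rangle\ge2c_1\eta$ for some $c_1>0$.

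At the minimizer $z=(A,b)$ of (8) we have $e_i=O(\eta)$, $w_i-W(x_i)=O(\eta T)$ and $w_i'=O(T)$. Hence, in every direction of norm one,
$$0=\mathcal J'(z)=Q_0'(z)+O(\eta^2T).$$
By Lemma 3.1, $Q_0$ is uniformly convex, so $\|z-z^\circ\|=O(\eta^2T)$. Thus $\langle Aa,e\rangle\ge c_1\eta$ when $\eta T$ is small.

The noise is orthogonal to $a$, so in the original units $\widetilde\psi(te)=\langle\mathcal P,a\rangle$. The vector $a+Aa$ is parallel to $H$, and $\Pi_{p_0}^\perp\mathcal P=O(\eta h)$ by Lemma 3.3. Therefore (3) gives
$$\widetilde\psi(te)=\langle te-\Pi_{p_0}^\perp\mathcal P,\,Aa\rangle\ge c_1\eta t-O(\eta^2h).$$
Since $\psi(p_0)=0$ and $t\ge h$, the theorem follows. ∎

### 3.4 An Optimal Scheme

Put $\ell=\max\{h,\sigma^{1/(m+1)}\}$. We first bound what any method can do. The argument uses the usual bump construction, as in the lower bounds for tangent spaces in [1].

**Theorem 3.7** (Lower bound for all methods)**.** *There is a class of pairs $(\mathcal M,\psi)$, with a common reach bound $\tau$ and common $C^{m+1}$ bounds, on which the following holds. For small $\ell$ and $\sigma_\psi$ and for $t\le\tau/4$, every method of estimating $\psi(P(r))$ from the data and the query has worst-case error at least*
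$$c_*\big(\ell^{m+1}+\sigma_\psi+t\ell^m\big)$$
*over queries within distance $t$ of $\mathcal M$.*

*Proof.* Fix a smooth closed manifold $\mathcal M_0$ that contains a flat disc centered at the origin, with coordinates $x^1,\dots,x^d$ and a unit normal $e$. Take $\psi=x^1$ and $r=te$. Take exact, quasi-uniform data on $\mathcal M_0$, with fill distance at most $h/2$ and no sample within $h/8$ of the origin.

Let $\chi$ be smooth and supported in $\|x\|\le1/8$, with $|\chi|\le1$ and $\chi(x)=x^1$ for $\|x\|\le1/16$. Obtain $\mathcal M_1$ by replacing the disc with the graph of $\epsilon\ell^{m+1}\chi(x/\ell)e$. For a small fixed $\epsilon$, the reach and the $C^{m+1}$ bounds of $\mathcal M_1$ are controlled uniformly in $\ell$ [9, Theorem 4.19].

If $\ell=h$, the samples lie on $\mathcal M_1$. Otherwise they are displaced from $\mathcal M_1$ by at most $\sigma$ along $e$. In both cases the same data are valid for $(\mathcal M_1,\psi)$. Near the origin, $\mathcal M_1$ is a plane of slope $s=\epsilon\ell^m$. So the target equals $ts/(1+s^2)$ for $\mathcal M_1$ and $0$ for $\mathcal M_0$. This gives the term $t\ell^m$.

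The data also remain valid if we add to $\psi$ a bump of height $\epsilon h^{m+1}$ inside the hole, if we translate $(\mathcal M_0,\psi)$ by $\sigma$ along the $x^1$-axis, or if we add $\sigma_\psi$ to $\psi$. These changes give the other terms. ∎

To attain the bound, we apply Step 1 only very close to the samples, where the tilt of $H$ is harmless. Define
$$\widehat{\mathcal M}=\{r:\ \min_i\|r-r_i\|<2h,\ \mathcal P(r)=r\}.$$
The next lemma is an unconditional counterpart of the manifold approximation results in [17, 18].

**Lemma 3.8.** *Let $\mathcal M$ be of class $C^{m+1}$, let $\sigma\le h^{m+1}$, and let $h\le c_*$. Then $\widehat{\mathcal M}$ is a closed $C^\infty$ manifold within $O(h^{m+1})$ of $\mathcal M$. For each $p\in\mathcal M$, its part in the box $\|x\|\le h$, $\|y\|\le3h$ of $T_p\oplus T_p^\perp$ is the graph of a map $\hat f_p$ with*
$$\|D^j(\hat f_p-f_p)\|\le C_*h^{m+1-j},\qquad j=0,1,2. \tag{11}$$

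*Proof.* Measure lengths in units of $h$, and let $r=(x,y)$ range over the box. Theorem 3.4 applies there. By the uniform bounds (10) and (7), the functions $q$, $\Pi_H$ and $a_i$ have bounded derivatives in $r$ of every fixed order. The same holds for the slope $A=A(r)$ of $H$ over $T_p$, and $A=O(h)$.

Let $f^0$ be the Taylor polynomial of $f_p$ of degree $m$, and put $g(x)=h^{-1}f^0(hx)$. Every relevant sample $r_i$ is within $O(h^m)$ of a point $r_i^0$ on the graph of $g$.

Let $\Gamma(A,\xi)$ be the nearby point at which this graph meets the affine space $\xi+\{(-A^Ts,s):s\in T_p^\perp\}$. In the original units, the implicit function theorem bounds all derivatives of this map, and $\Gamma(A,0)=0$. In the present units, its derivatives are therefore bounded, and those of order at least $m+1$ in $\xi$ are $O(h^m)$.

We have $\Gamma(A,r_i^0)=r_i^0$. Since $u_i=\Pi_H(r_i-r)$, we also have $\Gamma(A,r_i)=\Gamma(A,r+u_i)$. Taylor's formula in $u_i$ and polynomial reproduction now give
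$$\mathcal P(r)=\sum_ia_i\Gamma(A,r+u_i)+O(h^m)=\Gamma(A,r)+O(h^m),$$
where both error terms are bounded in the $C^2$ norm with respect to $r$.

Let $\Phi(x,y)=y-g(x)$ and $E=\Phi\circ\mathcal P$. Since $\Phi\circ\Gamma=0$, we get $\|E\|_{C^2}=O(h^m)$. By (3), $r$ and $\mathcal P(r)$ lie in one affine space orthogonal to $H$. As $A$ and $Dg$ are small, $\Phi$ is injective on the relevant part of this space. Consequently
$$\mathcal P(r)=r\iff y=g(x)+E(x,y).$$
The right-hand side is a contraction in $y$. Its fixed point is a smooth function of $x$, within $O(h^m)$ of $g$ in $C^2$. The corresponding points are within distance $2$ of the samples. Scaling back gives (11).

Every point of $\widehat{\mathcal M}$ lies in the box around its own projection onto $\mathcal M$. This gives the remaining assertions. ∎

**Algorithm 1** (Approximation at a distant query)

1. Keep a maximal $\ell$-separated subset of the samples, and replace $h$ by $3\ell$.
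2. Define $\widetilde\psi$ and $\widehat{\mathcal M}$ from these samples.
3. Return $\widehat\psi(r)=\widetilde\psi(\hat p)$, where $\hat p$ is the point of $\widehat{\mathcal M}$ nearest to $r$.

**Theorem 3.9** (Optimal approximation)**.** *Let $m\ge2$, let $\mathcal M$ and $\psi$ be of class $C^{m+1}$, and fix $\lambda<1$. For small $\ell$, the function $\widehat\psi$ is well defined and $C^\infty$ on $\{t<\lambda\tau\}$. It is constant on the fibers of the nearest-point projection onto $\widehat{\mathcal M}$, and*
$$|\widehat\psi(r)-\psi(P(r))|\le C_*\big(\ell^{m+1}+\sigma_\psi+t\ell^m\big).$$
*Here the constants may also depend on $\lambda$.*

*Proof.* After thinning, the clean sites are $\ell/2$-separated and have fill distance at most the new $h=3\ell$. So $K$ is bounded in terms of $d$ and $k$, and Lemma 3.8 applies.

Let $p=P(r)$, let $\hat p$ be any nearest point of $\widehat{\mathcal M}$, and put $p'=P(\hat p)$. Lemma 3.8 gives $\|r-p'\|\le t+O(h^{m+1})$, while (G1) gives
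$$\|r-p'\|^2\ge t^2+(1-\lambda)\|p-p'\|^2 .$$
Hence $\|\hat p-p\|=O(h^{(m+1)/2})=o(h)$, and $\hat p$ is interior to the box around $p$.

Write $r=(0,\nu)$. The tangential coordinate of $\hat p$ minimizes
$$F(x)=\tfrac12\|x\|^2+\tfrac12\|\hat f_p(x)-\nu\|^2,\qquad\|x\|\le h.$$
By (11) and (G2), $\|D^2\hat f_p\|\le1/\tau+O(h)$. Thus $D^2F\ge(1-\lambda-O(h))I$, so $\hat p$ is unique and depends smoothly on $r$.

By (11) again, $\|\nabla F(0)\|=O(h^m(t+h^{m+1}))$. Uniform convexity gives $\|\hat p-p\|=O(h^{m+1}+th^m)$, and the same bound holds for $\|p'-p\|$. Theorem 3.5 at the query $\hat p$ gives $|\widetilde\psi(\hat p)-\psi(p')|=O(h^{m+1}+\sigma_\psi)$. Combining these bounds completes the proof. ∎

## 4 Examples

### 4.1 Jumps of the Approximant

A query at distance $t$ can move its origin $q$ by a few multiples of $h$ by tilting the plane through an angle of order $h/t$. This costs about $h^4/t^2$. If some window has a larger residual than that, the minimizers avoid it. They cannot do so continuously.

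Let $\mathcal M$ be any closed $C^2$ manifold. Start from any sample set of fill distance at most $h$, with at most $K_0$ points in each ball of radius $(k+2)h$. We modify it near a point $p_0$ in one of two ways.

**(a) One displaced sample.** Let $p_0=\tilde r_j$ be any sample, and give it a noise vector with $\|\Pi_{p_0}^\perp n_j\|\ge\sigma/2$. The other samples may be clean. More generally, we only require that those within $C(h+\alpha t)$ of $p_0$ have noise at most $\sigma_0=c\sigma/\sqrt{K_0}$. Put $K=K_0$ and
$$t_0=C\sqrt{K_0}\,\frac{h^2}\sigma .$$

**(b) Local oversampling.** Choose $p_0$ and a unit tangent vector $v$ with $\kappa=\|\mathrm{II}_{p_0}(v,v)\|>0$. For $N$ distinct points $x\in T_{p_0}$ with $\|x\|\le h/4$, add the three samples above $x-hv$, $x$ and $x+hv$. Give each middle sample the noise $-\sigma\,\mathrm{II}_{p_0}(v,v)/\kappa$, where $\sigma=0$ is allowed. All other samples are clean. Put $\sigma_0=0$, $K=K_0+3N$ and
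$$t_0=C\sqrt{\frac{K_0}N}\,\frac{h^2}{\kappa h^2+\sigma}.$$

Let $\iota:\mathcal M\to\mathbb R^n$ be the inclusion, and let $\widetilde\iota=\sum a_i\tilde r_i$ be its approximant from exact values.

**Theorem 4.1** (Breakdown)**.** *In either case, suppose that $K\eta\le c$, and in case (b) that $h$ is small depending on $\mathcal M$. Let $t_0\le t\le\tau/8$. Among the queries at distance between $t/2$ and $3t/2$ from $\mathcal M$:*

1. *some query has at least two minimizers;*
2. *however the minimizers are selected, some query $r$ satisfies*
$$\limsup_{r'\to r}\|\widetilde\iota(r')-\widetilde\iota(r)\|\ge h/20 .$$

*Proof.* Fix a unit normal $e$ at $p_0$, and consider the queries
$$r(x)=p_0+te+x,\qquad x\in T_{p_0},\quad\|x\|\le D:=C_3(h+\alpha t),$$
where $C_3$ is chosen in the last part of the proof. In both cases $t_0\ge h/\alpha$. Thus $D\le2C_3\alpha t\le t/2$, and these queries lie at the stated distances. We bound their optimal cost, show that no minimizer has its origin near $p_0$, and then apply Brouwer's theorem.

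*An inexpensive competitor.* Let $r=r(x)$ and $p=P(r)$. Take the two points of $\mathcal M$ above $\pm(k+3)hv'$, where $v'\in T_p$ is a unit vector. One of them, $q'$, is at distance at least $(k+3)h$ from $p_0$. Its window contains none of the modified samples.

By (G1), $\|\Pi_{q'}(r-q')\|\le Ch$. So the unit vector $\mathbf n$ along $r-q'$ satisfies $\|\Pi_{q'}\mathbf n\|\le Ch/t<1$. The plane
$$H'=q'+(I-\mathbf n\mathbf n^T)T_{q'}$$
is admissible with origin $q'$. The samples in its window lie within $C(h^2/t+\sigma_0)$ of it. Hence every minimizer for $r$ satisfies
$$J(q,H)^{1/2}\le C\sqrt{K_0}\,(h^2/t+\sigma_0). \tag{12}$$

*The excluded ball.* Suppose that a minimizer has $\|q-p_0\|\le h/2$. Then $\|\Pi_H-\Pi_{p_0}\|\le C\alpha$ by (5).

In case (a), the samples indexed by $I_{p_0}$ do not include $r_j$, and they lie within $3h$ of $q$. Lemma 3.1, applied to $x\mapsto\Pi_H^\perp(p_0+x-q)$, gives
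$$\operatorname{dist}(p_0,H)\le C(J^{1/2}+h^2/\tau+\sigma_0).$$
Also $\operatorname{dist}(r_j,H)\le CJ^{1/2}$ and $\|\Pi_H^\perp n_j\|\ge\sigma/4$. Therefore
$$\sigma\le C(J^{1/2}+h^2/\tau+\sigma_0).$$
Since $t\le\tau$, this contradicts (12) by the choice of $t_0$ and $\sigma_0$.

In case (b), the second difference of each added triple is normal to $T_{p_0}$. For small $h$ its length is at least $\kappa h^2/2+2\sigma$, and applying $\Pi_H^\perp$ retains at least half of this length. So one point of each triple is at distance at least $c(\kappa h^2+\sigma)$ from $H$, and
$$J(q,H)\ge cN(\kappa h^2+\sigma)^2. \tag{13}$$
This again contradicts (12). In both cases, every minimizer for every $r(x)$ satisfies
$$\|q-p_0\|>h/2. \tag{14}$$

*The topological argument.* Select minimizers arbitrarily. By Lemma 3.3 and reproduction of affine functions,
$$\|\widetilde\iota-q\|=\Big\|\sum_ia_i\big(\Pi_H^\perp(r_i-q)-n_i\big)\Big\|\le CK\eta h\le h/20 .$$
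By (G3), $\|p-p_0\|\le\frac43\|x\|$. Since $r-p\perp T_p$ and $\|r-p\|\le\tau/4$, (G1) gives $\|\Pi_{p_0}(r-p)\|\le\|x\|/3$. By (5), the map $F(x)=\Pi_{p_0}(\widetilde\iota(r(x))-p_0)$ therefore satisfies
$$\|F(x)-x\|\le D/3+C\alpha(h+t)+h/20 .$$

Suppose that assertion 2 fails. Then every $x$ has a neighborhood on which $\|F-F(x)\|<h/20$. A partition of unity gives a continuous map $G$ with $\|G-F\|\le h/20$. If $C_3$ is large, then $x\mapsto x-G(x)$ maps the ball of radius $D$ into itself. By Brouwer's theorem, $G$ vanishes at some $x$.

At this $x$ we have $\|\Pi_{p_0}(q-p_0)\|\le h/10$. By (5), the point $p'=P(q)$ satisfies $\|q-p'\|\le C\alpha h$ and $\|p'-p_0\|\le CD\le\tau$. Then (G1) gives $\|p'-p_0\|\le2\|\Pi_{p_0}(p'-p_0)\|$. It follows that $\|q-p_0\|\le h/5+C\alpha h$, which contradicts (14). This proves assertion 2, with $r'$ ranging over the queries $r(x)$.

If all these queries had unique minimizers, $\widetilde\iota$ would be continuous on them by Lemmas 3.2 and 3.3. This proves assertion 1. ∎

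On a sphere of radius $\tau$ we have $\kappa=1/\tau$. For $N\ge K_0$, case (b) then gives $t_0\le C\sqrt{K_0}\,h/\alpha$. With $K_0$ fixed, this matches Theorem 3.4 in all parameters, up to the factor $L\le C_\varepsilon K^\varepsilon$.

With $\sigma=0$, case (b) gives $t_0=O(N^{-1/2})$ for all small $h$. A bounded number of additional *clean* samples thus creates jumps within any prescribed fraction of the reach. The new samples can be kept separated at the scale $h$, so this happens for $h$-$\rho$-$\delta$ sets with fixed $\rho$ and $\delta$.

**Corollary 4.2** (Random noise)**.** *Let the $n_i$ be independent and uniform in the ball of radius $\sigma$. Suppose that $K\eta\le c$ and that $t_0=C\sqrt K\,h^2/\sigma\le\tau/8$. Then the conclusions of Theorem 4.1 hold for $t=t_0$ with probability at least $1-\exp(-c'(\tau/h)^d)$. Here $c'>0$ depends only on the weights, $m$, $n$ and $K$.*

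*Proof.* We have $\alpha t_0\le CKh$. So condition (a) at a given sample involves only the boundedly many samples within $CKh$ of it, and its probability is bounded below. By (G2), there are at least a constant times $(\tau/h)^d$ samples for which these balls are disjoint. The corresponding events are independent. ∎

### 4.2 The Projection Property

Under the uniqueness assumption, [16, Lemma 2.10 and Theorem 3.1(2)] assert that $(q,H)$ and $\widetilde\psi$ do not change when $r$ moves orthogonally to $H$. These conclusions can fail in every neighborhood of $\mathcal M$, even though the minimizer there is unique, non-degenerate and smooth.

**Proposition 4.3.** *In case (b), take $\sigma=0$, $N$ large and then $h$ small. There is $r_0\in\mathcal M$ whose minimizer is shared by no other query in $U$. If $n=d+1$, then $\widetilde\iota$ is non-constant on every segment around $r_0$ that is orthogonal to $H(r_0)$.*

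*Proof.* Regard $J$ as a function of the pair $(q,V)$, where $V$ is the direction space of $H$. This function does not involve $r$. A tangent vector at $(q,V)$ is a pair $(\dot q,B)$ with $B:V\to V^\perp$ linear. The constraint $r-q\perp V$ linearizes to
$$\Pi_V\dot q=B^T(r-q).$$
Suppose that $(q,V)$ is the minimizer for two queries $r\ne r'$. Then $dJ$ vanishes on both of the corresponding subspaces. Their sum contains $(B^T(r-r'),0)$ for every $B$. It therefore contains $V\times\{0\}$, and hence is the whole tangent space. So $dJ=0$ at $(q,V)$.

If this happened for every $r\in\mathcal M$, the smooth function $r\mapsto J(q(r),H(r))$ would be locally constant on $\mathcal M$. At $p_0$, its value is at least $cN\kappa^2h^4$, by (5) and the argument for (13). At a point of the same component at distance $(k+3)h$, its value is at most $CK_0h^4/\tau^2$. For large $N$ this is a contradiction, and the first assertion follows.

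Now let $n=d+1$. For clean samples $\widetilde\iota=\mathcal P$. By (3), $\mathcal P(r_0)$ lies on the line through $r_0$ orthogonal to $H(r_0)$. Let $r'$ be a nearby point of this line, different from $r_0$ and $\mathcal P(r_0)$. If $\mathcal P(r')=\mathcal P(r_0)$, then (3) shows that $H(r')$ is orthogonal to the same line. Each of the two minimizers is then admissible for both queries, so they coincide by uniqueness. This contradicts the choice of $r_0$. ∎

### 4.3 Local Minima

Assumption 2.9 of [16] asks for a unique local minimum. Theorem 3.4 cannot be strengthened in this way.

**Proposition 4.4.** *For every weight $\theta_1$ there is a smooth closed plane curve with the following property. For all small $h$, it has a clean $h$-$\rho$-$\delta$ sample set, with $\rho,\delta$ independent of $h$, for which Step 1 has two local minima at some query within distance $h$ of the curve.*

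*Proof.* Take a curve with a straight piece. Work on that piece in units of $h$, and start with samples at the half-integers $x_i$ of the horizontal axis. Let $k_1$ be the first zero of $\theta_1$, and put
$$a=\sqrt{k_1^2-1/16},\qquad q_0=(0,1/4),\qquad r=q_0+s(1,1)/\sqrt2 .$$
Near $q_0$, an admissible pair is determined by $q$, since $H$ is orthogonal to $r-q$. Let $J_0(q)$ be its cost, and let $\phi$ be the polar angle of $r-q$.

With the origin held at $q_0$, symmetry shows that the cost as a function of $\phi$ is $\sum w_i(x_i^2\cos^2\phi+\frac1{16}\sin^2\phi)$. Its derivative at $\phi=\pi/4$ is $-\beta$, where $\beta=\sum w_i(x_i^2-\frac1{16})>0$. Hence, as $s\to0$,
$$\nabla J_0(q_0)=\frac{\beta}{s\sqrt2}(-1,1)+O(1).$$

Let $Y$ be the set of points at distance at least $k_1$ from both $(a,0)$ and $(-a,0)$. Its tangent cone at $q_0$ is $\{v:v_2\ge4a|v_1|\}$. For a small fixed $s$, the gradient above is positive on the non-zero vectors of this cone. So there is a small closed disc $B$ around $q_0$ such that $q_0$ is the only minimizer of $J_0$ on $Y\cap B$.

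Now add $N$ equally spaced samples in each of the intervals $[a,a+1]$ and $[-a-1,-a]$, omitting duplicates. Their contribution to the cost is non-negative and vanishes on $Y\cap B$. As $N\to\infty$, it tends to infinity locally uniformly on $B\setminus Y$. The minimizers of the new cost over $B$ therefore converge to $q_0$.

For a large fixed $N$, such a minimizer is interior to $B$, and is thus a local minimum of Step 1. A second minimum is the horizontal axis with $q=P(r)$, which has cost zero. Completing the samples quasi-uniformly on the rest of the curve finishes the proof. ∎

## References

[1] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47, 2019.

[2] M. Alexa, J. Behr, D. Cohen-Or, S. Fleishman, D. Levin and C. T. Silva. Computing and rendering point set surfaces. *IEEE Trans. Vis. Comput. Graph.* 9, 2003.

[3] N. Amenta and Y. J. Kil. Defining point-set surfaces. *ACM Trans. Graph.* 23, 2004.

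[4] N. Amenta and Y. J. Kil. The domain of a point set surface. *Symposium on Point-Based Graphics*, 2004.

[5] J.-D. Boissonnat, A. Lieutier and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.* 3, 2019.

[6] P.-T. Bremer and J. C. Hart. A sampling theorem for MLS surfaces. *Symposium on Point-Based Graphics*, 2005.

[7] S.-W. Cheng and M.-K. Chiu. Implicit manifold reconstruction. *Discrete Comput. Geom.* 62, 2019.

[8] T. K. Dey and J. Sun. An adaptive MLS surface for reconstruction with guarantees. *Symposium on Geometry Processing*, 2005.

[9] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.

[10] C. Fefferman, S. Ivanov, Y. Kurylev, M. Lassas and H. Narayanan. Fitting a putative manifold to noisy data. *Conference on Learning Theory*, 2018.

[11] O. D. Kellogg. On bounded polynomials in several variables. *Math. Z.* 27, 1928.

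[12] R. Kolluri. Provably good moving least squares. *ACM Trans. Algorithms* 4, 2008.

[13] D. Levin. The approximation power of moving least-squares. *Math. Comp.* 67, 1998.

[14] D. Levin. Mesh-independent surface interpolation. In *Geometric Modeling for Scientific Visualization*. Springer, 2004.

[15] P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39, 2008.

[16] B. Sober, Y. Aizenbud and D. Levin. Approximation of functions over manifolds: a moving least-squares approach. arXiv:1711.00765.

[17] B. Sober and D. Levin. Manifold approximation by moving least-squares projection (MMLS). *Constr. Approx.* 52, 2020.

[18] B. Sober, R. Ravier and I. Daubechies. Approximating the Riemannian metric from point clouds via manifold moving least squares. arXiv:2007.09885.

[19] S. Tapiro-Moshe, Y. Aizenbud and B. Sober. Moving least squares without quasi-uniformity: a stochastic approach. arXiv:2601.13782.

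[20] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
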